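\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{How Well Marginals Capture Mixing for Brownian Motion\\ in a Bounded Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflected Brownian motion in a convex set of diameter $d$ mixes in time $O(d^2)$, by comparison with a one-dimensional diffusion. Loper asked whether diffusions in a few more dimensions can do better. We study this question for the diffusions attached to $r$-dimensional marginals of the set. For every $\alpha<1/2$, the marginal on the $r$ leading principal axes determines the mixing time down to the scale $d^2r^{-\alpha}$, up to a factor depending only on $\alpha$. The exponent $1/2$ is optimal among all rules that choose the subspace from the covariance matrix. We also construct polytopes in $\R^n$ which, for $r\le c\log n$, mix more slowly than all of their $r$-dimensional marginals by a factor of at least $c(\log n)/r$. For fixed $r$, a recently announced log-Sobolev inequality gives a matching upper bound.
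\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded open convex set of diameter $d$. Write $\sigma$ for its uniform distribution and $\Sigma$ for the covariance matrix of $\sigma$. If $p(t,x,\cdot)$ are the transition measures of normally reflected Brownian motion in $\Omega$, put
\[
D_\sigma(t)=\sup_{x\in\bar\Omega}\tv{p(t,x,\cdot)-\sigma},\qquad
\tmix(\sigma)=\inf\{t:\ D_\sigma(t)\le 1/4\},
\]
where $\tv{\mu}=\sup_A|\mu(A)|$. The letters $c,C$ will denote positive universal constants.

Loper \cite{loper} used the mirror coupling to show that $D_\sigma(t)$ is at most the probability that a one-dimensional Brownian motion started at $0$ stays in $(-d,d)$ until time $4t$. In particular,
\begin{equation}\label{eq:loper}
\tmix(\sigma)\le Cd^2,
\end{equation}
an order of magnitude also found in \cite{bel}. A second bound uses the covariance. Combining Equations (1.2) and (2.2) of Pedrotti and Salez \cite{ps} with Klartag's estimate of the Poincar\'e constant \cite{klartag} gives
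\begin{equation}\label{eq:cov}
\tmix(\sigma)\le Cd\sqrt{\Vert\Sigma\Vert_{\mathrm{op}}\log(n+1)}.
\end{equation}
Each bound leaves something to be desired:
\begin{enumerate}
\item Equation \ref{eq:loper} is free of $n$, but it gives the same answer for every set of diameter $d$.
\item Equation \ref{eq:cov} sees some of the shape, but it is one-sided, and a single direction of large variance removes its advantage.
\end{enumerate}
Loper points out the first defect, and closes his paper by asking whether two- or three-dimensional diffusions could give better information about the high-dimensional process.

We study the following version of his question. For a subspace $E\subset\R^n$, let $\sigma_E$ be the image of $\sigma$ under orthogonal projection onto $E$. It has a log-concave density $g$, and it comes with a reversible diffusion of its own, formally
\[
dY_t=dB_t+\tfrac12\nabla\log g(Y_t)\,dt
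\]
with normal reflection. We define $D_{\sigma_E}$ and $\tmix(\sigma_E)$ from this diffusion. Reductions of this kind are classical for thin domains in a fixed dimension (cf. \cite{jerison}). Here we assume no thinness: a typical point of $\Omega$ may lie at distance of order $d$ from $E$. Even so, the reduction works uniformly in $n$.

\begin{main}\label{thm:A}
Let $\Omega\subset\R^n$ be bounded, open and convex, with diameter $d$. Let $1\le r\le n$, and let $E$ be spanned by orthonormal eigenvectors for the $r$ largest eigenvalues of $\Sigma$. Put
\[
\delta=C_0\,d^2\sqrt{\log(r+1)/r},
\]
where $C_0$ is a suitable universal constant.
\begin{enumerate}
\item For every $t>0$,
\[
\left|D_\sigma(t)-D_{\sigma_E}(t)\right|\le 4\left(1+d^2/t\right)^{1/2}\left(\delta/t\right)^{1/12}.
\]
\item For every $\alpha\in(0,1/2)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that
\[
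\frac1{C_\alpha}\le\frac{\max\{\tmix(\sigma),\,d^2r^{-\alpha}\}}{\max\{\tmix(\sigma_E),\,d^2r^{-\alpha}\}}\le C_\alpha.
\]
\end{enumerate}
\end{main}

Thus Equation \ref{eq:loper} improves to $\tmix(\sigma)\le C_\alpha(\tmix(\sigma_E)+d^2r^{-\alpha})$. The exponent $1/2$ is the exact limit of this improvement, both for principal axes and for any other way of choosing $E$ from $\Sigma$.

\begin{main}\label{thm:B}
For every $r\ge1$ there are $n>r$ and an $n\times n$ matrix $\Sigma$ with the following property. For every $r$-dimensional subspace $E\subset\R^n$ there is a convex polytope, with covariance $\Sigma$ and some diameter $d$, for which
\[
\tmix(\sigma)\ge c\,\frac{d^2}{\sqrt r}
\qquad\text{and}\qquad
\tmix(\sigma_E)\le C\,\frac{d^2\log(r+1)}{r}.
\]
\end{main}

One might hope to avoid this obstruction by inspecting every subspace. Put
\[
T_r=\sup\{\tmix(\sigma_E):\ 1\le\dim E\le r\}.
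\]
No bounded value of $r$ is enough.

\begin{main}\label{thm:C}
\begin{enumerate}
\item For every sufficiently large $n$ there is a convex polytope in $\R^n$ such that
\[
\tmix(\sigma)\ge c\,\frac{\log n}{r}\,T_r\qquad\text{for all }1\le r\le c\log n.
\]
\item Assume the log-Sobolev inequality announced in \cite{openai}, stated below as Theorem \ref{thm:lsi}. Then every bounded open convex set in $\R^n$ of diameter $d$ satisfies
\[
\tmix(\sigma)\le CT_1\log(2+d^2/T_1)\le C'T_1\log(n+1),
\]
with $C'$ universal.
\end{enumerate}
\end{main}

The proofs are in Section 3. Only the second part of Theorem \ref{thm:C} uses the preprint \cite{openai}. Granting it, marginals of dimension one, two and three all lose the same factor in the worst case, namely $\Theta(\log n)$.

Several of our ideas have precedents. Theorem \ref{thm:A} rests on concentration of the squared distance to $E$. Concentration of $|x|^2$ was used by Bobkov \cite{bobkov} to bound Poincar\'e constants, and by Eldan and Klartag \cite{ek} to bound transport distances between convex bodies. Lemma \ref{lem:split} is an estimate in that spirit, taken relative to a subspace. The one-scale case of our example is a relative of the truncated cone of Lee and Vempala \cite{lv}. Chaining many scales that each take the same time to cross is a known device for random walks on graphs (cf. \cite{hk}).

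Three sections follow:
\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{Known results.} We define the marginal diffusions and collect the entropy and transport inequalities that we need.
\item \emph{Application of known results.} We compare the two diffusions to prove Theorem \ref{thm:A}. We then build a family of polytopes which gives both lower bounds.
\item \emph{Conclusions.} We describe what remains open.
\end{enumerate}

\section{Known results}

\begin{defn}
Let $\mu$ be a compactly supported probability measure with a log-concave density on a Euclidean space. The \emph{diffusion of $\mu$} is the Markov process associated with the closure of the form $\frac12\int|\nabla f|^2d\mu$ on smooth functions. We write $P_t$ for its semigroup, and $\rho P_t$ for its law at time $t$ when the initial law is $\rho$.
\end{defn}

This process can be started from every point of the support, and its law is weakly continuous in the starting point and in time \cite{asz}. For $\mu=\sigma$ it is reflected Brownian motion (cf. \cite[Section 2]{loper}). It then solves Tanaka's equation \cite{tanaka}
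\begin{equation}\label{eq:tanaka}
dX_t=dB_t-\boldsymbol n_t\,d\Lambda_t,
\end{equation}
where $\Lambda$ is continuous, nondecreasing and grows only when $X_t\in\partial\Omega$, and $\boldsymbol n_t$ is an outward unit normal at $X_t$.

We write $W$ and $W_1$ for the Wasserstein distances of orders two and one, and $H(\rho)=\int\log(d\rho/d\mu)\,d\rho$. The reference measure $\mu$ is always the stationary measure of the space on which $\rho$ lives. Entropy does not increase along the semigroup or under taking marginals, and
\begin{equation}\label{eq:entropy}
\int f\,d\rho\le H(\rho)+\log\int e^f d\mu.
\end{equation}
The Poincar\'e constant $C_P(\mu)$ is the best constant in $\mathrm{Var}_\mu f\le C_P(\mu)\int|\nabla f|^2d\mu$.

\begin{thm}\label{thm:known}
Let $\mu$ and $P_t$ be as above.
\begin{enumerate}
\item For probability measures $\rho,\eta$ on the support of $\mu$ with $H(\eta)<\infty$, and $t>0$,
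\begin{equation}\label{eq:evi}
W^2(\rho P_t,\eta)\le W^2(\rho,\eta)+t\left(H(\eta)-H(\rho P_t)\right).
\end{equation}
\item $C_P(\delta_xP_t)\le t$ for all $x$ in the support. For bounded $f$, the function $P_tf$ is Lipschitz and $t|\nabla P_tf|^2\le P_t(f^2)-(P_tf)^2$.
\item Any probability measures $\rho,\eta$ with $v=\tv{\rho-\eta}<1$ satisfy
\[
W^2(\rho,\eta)\le4\left(C_P(\rho)+C_P(\eta)\right)v/(1-v).
\]
\item Let $\mu=\sigma$, let $\rho_0,\rho_1$ have finite entropy, and let $(X_0,X_1)$ be an optimal coupling of them for the square of any Euclidean norm. Then the law of $(X_0+X_1)/2$ has entropy at most $(H(\rho_0)+H(\rho_1))/2$.
\item In dimension $m$ we have $C_P(\mu)\le C\log(m+1)\Vert\mathrm{Cov}(\mu)\Vert_{\mathrm{op}}$.
\item If $f$ is $1$-Lipschitz with mean zero, then $\int\exp(f/\sqrt{C_P(\mu)})\,d\mu\le3$.
\item If $\mu$ is uniform on a cube $(-\ell,\ell)^m$, then $W^2(\rho,\mu)\le2\ell^2H(\rho)$.
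\end{enumerate}
\end{thm}

\begin{proof}
Statement 1 is the integrated evolution variational inequality for the gradient flow of entropy \cite{asz}, with time normalized for the generator $\frac12\Delta$. Statement 2 consists of the local Poincar\'e inequalities under nonnegative curvature; see \cite{ags1,ags2} for the nonsmooth setting. Statement 3 is \cite[Theorem 1.6]{ps}. Statement 4 is McCann's displacement convexity \cite{mccann}, after a linear change of coordinates. Statement 5 is \cite{klartag}, and statement 6 is in \cite{bl}. Statement 7 follows from Talagrand's inequality \cite{talagrand}, since the cube measure is an $\ell$-Lipschitz image of the standard Gaussian.
\end{proof}

\begin{cor}
Suppose that the support of $\mu$ has diameter at most $d$. Then
\begin{align}
H(\rho P_t)&\le W^2(\rho,\mu)/t\le d^2/t,\label{eq:reg}\\
W^2(\rho P_t,\rho)&\le tH(\rho),\label{eq:speed}\\
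\tv{\rho P_t-\eta P_t}&\le W_1(\rho,\eta)/(2\sqrt t),\label{eq:tv}\\
W^2(\rho P_t,\mu)&\le8t\qquad\text{if }t\ge\tmix(\mu).\label{eq:mixed}
\end{align}
In particular $\tmix(\mu)\le4d^2$.
\end{cor}

\begin{proof}
The first two lines are Equation \ref{eq:evi} with $\eta=\mu$ and $\eta=\rho$. For the third, statement 2 shows that $P_tf$ has Lipschitz constant at most $1/(2\sqrt t)$ when $0\le f\le1$. If $t\ge\tmix(\mu)$, then $\tv{\delta_xP_t-\delta_yP_t}\le1/2$ for all $x,y$; the endpoint $t=\tmix(\mu)$ is covered by weak lower semicontinuity. Statements 2 and 3 give $W^2(\delta_xP_t,\delta_yP_t)\le8t$. Averaging over $x\sim\rho$ and $y\sim\mu$ gives the last line.
\end{proof}

Finally, here is the result announced in \cite{openai}. The usual definitions of the subgaussian parameter $a$ agree up to universal factors.

\begin{thm}[\cite{openai}]\label{thm:lsi}
Let $\mu$ be a centered probability measure on $\R^n$ with a log-concave density. Suppose that $\int\exp(\ip x\theta^2/a^2)\,d\mu\le2$ for every unit vector $\theta$. Then $\mathrm{Ent}_\mu(f^2)\le Ca^2\int|\nabla f|^2d\mu$ for all smooth compactly supported $f$.
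\end{thm}

\section{Application of known results}

\subsection*{Comparison with the principal marginal}

Let $\Omega,E,\delta$ be as in Theorem \ref{thm:A}, with the barycenter of $\Omega$ at the origin. Write points as $(y,z)\in E\oplus E^\perp$, let $\pi(y,z)=y$, and put $\nu=\sigma_E$. Let $P_t$ and $Q_t$ be the semigroups of $\sigma$ and $\nu$.

A probability measure $\eta\ll\nu$ has a \emph{lift} $\hat\eta=\left(\frac{d\eta}{d\nu}\circ\pi\right)\sigma$. It satisfies
\[
\pi\hat\eta=\eta,\qquad H(\hat\eta)=H(\eta),\qquad\tv{\hat\eta-\sigma}=\tv{\eta-\nu}.
\]
Projection can only decrease $W$. Our first lemma says that, for measures of moderate entropy, it decreases $W$ very little.

\begin{lem}\label{lem:split}
If $H(\rho_0),H(\rho_1)\le h$, then
\[
W^2(\rho_0,\rho_1)\le W^2(\pi\rho_0,\pi\rho_1)+8\delta(1+h).
\]
\end{lem}

\begin{proof}
We first show that every $\rho$ satisfies
\begin{equation}\label{eq:shell}
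\left|\int|z|^2d\rho-\int|z|^2d\sigma\right|\le\delta\left(1+H(\rho)\right).
\end{equation}
All points of $\bar\Omega$ have norm at most $d$. Hence $\mathrm{tr}\,\Sigma\le d^2$, and the $i$th largest eigenvalue of $\Sigma$ is at most $d^2/i$. For $j\ge0$, let $z_j$ be the component of $z$ along the eigenvectors with indices in $(2^jr,2^{j+1}r]$, omitting empty blocks. Under $\sigma$ it is log-concave, of dimension at most $2^jr$, with covariance of norm at most $d^2/(2^jr)$. By statement 5 of Theorem \ref{thm:known}, its Poincar\'e constant is at most
\[
\beta_j=Cd^2\log(2^jr+1)/(2^jr).
\]
The function $|z_j|^2$ is $2d$-Lipschitz on the support. Statement 6 and Equation \ref{eq:entropy}, applied with both signs, give
\[
\left|\int|z_j|^2d\rho-\int|z_j|^2d\sigma\right|\le2d\sqrt{\beta_j}\left(H(\rho)+\log3\right).
\]
Since $\sum_j\sqrt{\beta_j}\le Cd\sqrt{\log(r+1)/r}$, Equation \ref{eq:shell} holds for a suitable $C_0$.

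Now fix $\varepsilon>0$. Let $(Y_0,Z_0)\sim\rho_0$ and $(Y_1,Z_1)\sim\rho_1$ be optimally coupled for the cost $|y_0-y_1|^2+\varepsilon|z_0-z_1|^2$. An optimal coupling of $\pi\rho_0$ and $\pi\rho_1$ extends to a competing coupling, so
\[
\EE|Y_0-Y_1|^2\le W^2(\pi\rho_0,\pi\rho_1)+\varepsilon d^2.
\]
By statement 4, the law of the midpoint has entropy at most $h$. We may therefore apply Equation \ref{eq:shell} to all three terms on the right of the parallelogram identity:
\[
\EE|Z_0-Z_1|^2=2\EE|Z_0|^2+2\EE|Z_1|^2-4\EE\left|\frac{Z_0+Z_1}2\right|^2\le8\delta(1+h).
\]
Add the last two displays and let $\varepsilon\to0$.
\end{proof}

The projected process need not be Markov. To compare it with $Q_t$ we advance the two semigroups alternately, as in the usual proof that gradient flows contract, and use Lemma \ref{lem:split} at each switch.

\begin{lem}\label{lem:flow}
Suppose $H(\rho)\le h$ and $t\ge\delta$, and put $\lambda=(\pi\rho)Q_t$. Then
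\[
W^2(\rho P_t,\hat\lambda)\le17(1+h)\sqrt{\delta t}.
\]
\end{lem}

\begin{proof}
Let $N=\lceil\sqrt{t/\delta}\,\rceil\le2\sqrt{t/\delta}$ and $s=t/N$. Put $\rho_i=\rho P_{is}$, $\eta_i=(\pi\rho)Q_{is}$ and $w_i=W^2(\pi\rho_i,\eta_i)$. All these measures have entropy at most $h$, and $w_0=0$. Apply in turn Equation \ref{eq:evi} for $Q_s$, Lemma \ref{lem:split}, and Equation \ref{eq:evi} for $P_s$:
\begin{align*}
W^2(\eta_{i+1},\pi\rho_i)&\le w_i+s\left(H(\rho_i)-H(\eta_{i+1})\right),\\
W^2(\rho_i,\hat\eta_{i+1})&\le W^2(\eta_{i+1},\pi\rho_i)+8\delta(1+h),\\
W^2(\rho_{i+1},\hat\eta_{i+1})&\le W^2(\rho_i,\hat\eta_{i+1})+s\left(H(\eta_{i+1})-H(\rho_{i+1})\right).
\end{align*}
The first line uses $H(\pi\rho_i)\le H(\rho_i)$. When we add the lines, $H(\eta_{i+1})$ cancels:
\[
w_{i+1}\le W^2(\rho_{i+1},\hat\eta_{i+1})\le w_i+8\delta(1+h)+s\left(H(\rho_i)-H(\rho_{i+1})\right).
\]
Summing over $i$ gives $W^2(\rho_N,\hat\eta_N)\le8N\delta(1+h)+th/N\le17(1+h)\sqrt{\delta t}$.
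\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
\emph{Part 1.} The claim is trivial for $t<\delta$. For $t\ge\delta$, put $s=t(\delta/t)^{1/6}\le t$ and
\[
e=\frac{\left(17(1+d^2/s)\sqrt{\delta t}\right)^{1/2}}{2\sqrt s}
\le\frac{\sqrt{17}}2\left(1+d^2/t\right)^{1/2}(\delta/t)^{1/12}.
\]
Here we used $1+d^2/s\le(t+d^2)/s$.

Given $x\in\bar\Omega$, take $\rho=\delta_xP_s$, so that $H(\rho)\le d^2/s$. Let $\lambda=(\pi\rho)Q_t$. Lemma \ref{lem:flow} and Equation \ref{eq:tv} give
\[
\tv{\rho P_{t+s}-\sigma}\le\tv{\rho P_tP_s-\hat\lambda P_s}+\tv{\hat\lambda-\sigma}\le e+D_\nu(t).
\]
Thus $D_\sigma(t+2s)\le D_\nu(t)+e$.

Conversely, given $y$ in the support of $\nu$, take $\rho$ to be the lift of $\delta_yQ_s$. Then $\lambda=\delta_yQ_{s+t}$. The measure $\xi=\pi(\rho P_t)$ satisfies $W(\lambda,\xi)\le W(\hat\lambda,\rho P_t)$ and $\tv{\xi-\nu}\le D_\sigma(t)$. Applying $Q_s$ to $\lambda$ and $\xi$ gives $D_\nu(t+2s)\le D_\sigma(t)+e$.

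It remains to remove the shift in time. For either diffusion, apply Equation \ref{eq:speed} to the law at time $t/2$, whose entropy is at most $2d^2/t$. Then apply Equation \ref{eq:tv} over a further time $t/2$. The laws at times $t$ and $t+2s$ differ in total variation by at most
\[
\frac{\sqrt{2s\cdot2d^2/t}}{2\sqrt{t/2}}=\sqrt2\,(d^2/t)^{1/2}(\delta/t)^{1/12}.
\]
Since $\sqrt{17}/2+\sqrt2<4$, part 1 follows.

\emph{Part 2.} Suppose that $t\ge d^2r^{-\alpha}$ and that one of $\sigma,\nu$ has mixing time at most $t$. Call the other one $\mu$, and its semigroup $S_t$. It suffices to show that $\tmix(\mu)\le C_\alpha t$.

Put $\kappa=50\sqrt{\delta/t}$. There is $r_\alpha\ge3$ such that
\[
\kappa\le\min\{1/2,\ r^{-(1-2\alpha)/8}\}\qquad\text{for }r\ge r_\alpha.
\]
If $r<r_\alpha$, then $\tmix(\mu)\le4d^2\le4r_\alpha t$. So assume $r\ge r_\alpha$. We claim that
\begin{equation}\label{eq:round}
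W^2(\rho S_t,\mu)\le16t+\kappa t(1+h)\qquad\text{whenever }H(\rho)\le h.
\end{equation}

If $\mu=\sigma$, put $\lambda=(\pi\rho)Q_t$. Equation \ref{eq:mixed} and Lemma \ref{lem:split} give $W^2(\hat\lambda,\sigma)\le8t+8\delta(1+h)$. With Lemma \ref{lem:flow} we obtain
\[
W^2(\rho P_t,\sigma)\le34(1+h)\sqrt{\delta t}+16t+16\delta(1+h),
\]
which implies the claim because $\delta\le t$. If $\mu=\nu$, put $\lambda=\rho Q_t$. Then
\[
W(\lambda,\nu)\le W(\hat\lambda,\hat\rho P_t)+W(\hat\rho P_t,\sigma),
\]
and the claim follows from Lemma \ref{lem:flow} and Equation \ref{eq:mixed}.

By Equations \ref{eq:round} and \ref{eq:reg}, running for time $2t$ replaces $1+H$ by at most $17+\kappa(1+H)$. From any starting point, $1+H\le1+d^2/t\le r$ at time $t$. After $j=\lceil8/(1-2\alpha)\rceil$ such rounds, $1+H\le34+\kappa^jr\le35$. One more use of Equation \ref{eq:round} brings the law within $W$-distance $6\sqrt t$ of $\mu$. By Equation \ref{eq:tv}, a further time $144t$ brings it within $1/4$ in total variation. Hence $\tmix(\mu)\le(2j+146)t$.
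\end{proof}

\subsection*{A family of slow polytopes}

Fix an integer $k\ge1$ and a real number $A\ge k$. Put $a_j=A2^{k-j}$ and choose an integer $m\ge4a_1^2$. On the box $\Pi=\prod_{j=1}^k(-a_j,a_j)$ define
\[
U(x)=\max_{1\le j\le k}a_j|x_j|,
\]
so that $U\le m/4$. Our polytope is
\[
K=\left\{(x,z)\in\Pi\times\R^m:\ \frac2mU(x)+A\sum_{i=1}^m|z_i|<1\right\}.
\]
It is symmetric in every coordinate, and $|z|\le1/A$ on it. Write $\sigma_K$ for its uniform distribution.

The thin coordinates $z$ drive the process into the slanted facets, and the resulting reflection pushes $x$ down the gradient of $U$. Since $U$ is a maximum, $x_j$ feels no push until the earlier coordinates have come down. The $k$ scales are therefore crossed one after another.

\begin{lem}\label{lem:stationary}
$\int e^{U}d\sigma_K\le2^k$.
\end{lem}

\begin{proof}
The density of $x$ is proportional to $\varphi(U(x))$ on $\Pi$, where $\varphi(u)=(1-2u/m)^m$. Since $(\log\varphi)'\le-2$, we have $e^u\varphi(u)\le\varphi(u/2)$. Therefore
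\[
\int_\Pi e^U\varphi(U)\,dx\le\int_\Pi\varphi(U(x/2))\,dx=2^k\int_{\Pi/2}\varphi(U)\,dx\le2^k\int_\Pi\varphi(U)\,dx.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:slow}
$\tmix(\sigma_K)\ge k/40$.
\end{lem}

\begin{proof}
Let $(X,Z)$ solve Equation \ref{eq:tanaka} in $K$, with $X_0=(a_1,\dots,a_k)$ and $Z_0=0$. We will compare $X$ with a deterministic path run at a random clock.

\emph{The clock.} Let $(\boldsymbol n^x,\boldsymbol n^z)$ be an outward normal at $(x,z)\in\partial K$, and put
\[
\omega=\frac{\ip{\boldsymbol n^z}z}{m/2-U(x)}.
\]
Since $(x,0)\in\bar K$, we have $\omega\ge0$. For any $x'\in\bar\Pi$, the point
\[
\left(x',\ \frac{m/2-U(x')}{m/2-U(x)}\,z\right)
\]
also lies in $\bar K$. Testing the normal against this point gives
\begin{equation}\label{eq:normal}
\ip{\boldsymbol n^x}{x'-x}\le\omega\left(U(x')-U(x)\right).
\end{equation}
Define the continuous nondecreasing process $L_t=\int_0^t\omega_s\,d\Lambda_s$. By It\^o's formula,
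\[
0\le\EE|Z_t|^2=mt-\EE\int_0^t\left(m-2U(X_s)\right)dL_s.
\]
As $U\le m/4$, this gives $\EE L_t\le2t$.

\emph{The path.} For $0\le u\le a_1^2$ put
\[
g_j(u)=\min\{a_j,u/a_j\},\qquad s(u)=k-\sum_{j=1}^kg_j(u)/a_j.
\]
The function $s(u)$ is piecewise linear and decreases strictly from $k$ to $0$. Define $\gamma(s(u))=g(u)$, and $\gamma(s)=0$ for $s\ge k$. Then $\gamma$ is a piecewise linear path in $\bar\Pi$ with $\gamma(0)=X_0$.

Away from its finitely many corners, at $s=s(u)$ we have
\[
-\gamma'(s)=\sum_{j\in J}w_ja_je_j,\qquad J=\{j:\ a_j^2>u\},\qquad w_j=\frac{a_j^{-2}}{\sum_{i\in J}a_i^{-2}}.
\]
The weights sum to one. Hence $\ip{-\gamma'}x\le U(x)$ for every $x$, and both sides equal $u$ at $x=\gamma$. It follows that
\begin{equation}\label{eq:subgradient}
\ip{-\gamma'}{x-\gamma}\le U(x)-U(\gamma).
\end{equation}
This also holds for $s>k$.

\emph{The comparison.} Apply It\^o's formula to $|X_t-\gamma(L_t)|^2$. The corners of $\gamma$ carry no $dL$-mass, because $L$ is continuous. The finite-variation part is
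\[
k\,dt+2\ip{\boldsymbol n^x_t}{\gamma(L_t)-X_t}d\Lambda_t+2\ip{-\gamma'(L_t)}{X_t-\gamma(L_t)}dL_t.
\]
By Equations \ref{eq:normal} and \ref{eq:subgradient}, the last two terms have nonpositive sum. Thus
\[
\EE|X_t-\gamma(L_t)|^2\le kt.
\]

Take $t=k/40$. Markov's inequality gives
\[
\PP(L_t>k/2)\le\frac1{10},\qquad
\PP\left(|X_t-\gamma(L_t)|\ge A/2\right)\le\frac{k^2}{10A^2}\le\frac1{10}.
\]
If $s\le k/2$, then $\sum_j\gamma_j(s)/a_j\ge k/2$. The summands are nondecreasing in $j$, so $\gamma_k(s)\ge a_k/2=A/2$. Hence the $k$th coordinate of $X_t$ is positive with probability at least $4/5$. Under $\sigma_K$ this event has probability $1/2$, so $D_{\sigma_K}(t)\ge3/10>1/4$.
\end{proof}

For Theorem \ref{thm:B} we need only one slow coordinate, which we hide among fast coordinates of the same variance.

\begin{proof}[Proof of Theorem \ref{thm:B}]
Take $k=1$, $A=r^{1/4}$ and $m=\lceil4A^2\rceil$. Lemma \ref{lem:stationary} gives $\int x_1^2\,d\sigma_K\le2/A^2$. Choose $\ell$ with $\ell^2/3=\int x_1^2\,d\sigma_K$, so that $\ell^2\le6/A^2$. Let
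\[
\Omega_0=K\times(-\ell,\ell)^r,
\]
and let $\Sigma$ be its covariance matrix. The diameter satisfies
\[
4\sqrt r=4A^2\le d^2\le4A^2+4/A^2+4\ell^2r\le32\sqrt r.
\]
Reflected Brownian motion in a product is a product of reflected Brownian motions. By Lemma \ref{lem:slow}, the mixing time of $\Omega_0$ is therefore at least $1/40\ge d^2/(1280\sqrt r)$.

By symmetry $\Sigma$ is diagonal. It is scalar on the $(r+1)$-dimensional space $V$ spanned by the $x_1$-axis and the axes of the cube. Given $E$ of dimension $r$, choose a unit vector in $V\cap E^\perp$. Apply an orthogonal map which fixes $V^\perp$ pointwise and carries the $x_1$-axis to the span of this vector. The image $\Omega$ of $\Omega_0$ has the same covariance, diameter and mixing time. In the rotated coordinates, projection onto $E$ ignores $x_1$.

Let $\eta$ be a probability measure on $E$ with finite entropy. Couple $\hat\eta$ with $\sigma$ optimally in the cube coordinates, and arbitrarily in the others. Statement 7 of Theorem \ref{thm:known} and the bound $|z|\le1/A$ give
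\[
W^2(\eta,\sigma_E)\le2\ell^2H(\eta)+4/A^2\le12\left(1+H(\eta)\right)/A^2.
\]
Put $s=24/A^2$. By Equation \ref{eq:reg}, running the marginal diffusion for time $s$ replaces $H$ by at most $(1+H)/2$. From any starting point, $H\le d^2/s\le2r$ at time $s$. After $\lceil\log_2(2r)\rceil$ further steps we have $H\le2$, and hence $W\le6/A$. Equation \ref{eq:tv} completes the mixing in a further time $144/A^2$. Thus
\[
\tmix(\sigma_E)\le C\log(r+1)/\sqrt r\le Cd^2\log(r+1)/r.\qedhere
\]
\end{proof}

For Theorem \ref{thm:C} we use many scales. A subspace of dimension $r$ can give them total weight at most $r$, and this bounds the time that its diffusion spends crossing them.

\begin{lem}\label{lem:fast}
Let $A=100k$ and $1\le r\le k$. Then the polytope $K$ satisfies $T_r\le1000r$.
\end{lem}

\begin{proof}
Let $\dim E\le r$, and let $\nu$ be the marginal of $\sigma_K$ on $E$. Let $u_j$ be the length of the projection of $e_j$ onto $E$, for $1\le j\le k$. Then $u_j\le1$ and $\sum_ju_j^2\le r$.

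Suppose that $\eta$ is a probability measure on $E$ with $H(\eta)\le h$, where $h\ge k$. Equation \ref{eq:entropy} and Lemma \ref{lem:stationary} give $\int U\,d\hat\eta\le2h$. Since $|x_j|\le\min\{a_j,U/a_j\}$ and $|z|\le1$, we obtain
\begin{equation}\label{eq:mean}
\int|y|\,d\eta\le1+\sum_{j=1}^ku_j\min\{a_j,\,2h/a_j\}.
\end{equation}
Lemma \ref{lem:stationary} also gives $\sigma_K(U>k+v)\le e^{-v}$ for $v\ge0$, so $\int U^2d\sigma_K\le9k^2$. Consequently
\[
\int|y|^2d\nu\le9k^2\sum_{j=1}^ka_j^{-2}+A^{-2}\le1.
\]

Extend the definition $a_i=A2^{k-i}$ to all $i\ge1$, and let $I$ be the first index with $a_I^2\le A$. Then $a_i^2\ge A/4\ge k$ for $i\le I$, and
\[
\sum_{i<I}a_i^{-2}\le\frac4{3A}=\frac1{75k}.
\]
Put $b_i=\sum_ju_j2^{-|i-j|}$. Young's convolution inequality gives $\sum_ib_i^2\le9r$. For $h=a_i^2$, the right side of Equation \ref{eq:mean} is at most $1+2a_ib_i$.

Start the diffusion of $\nu$ from any point, and let $\eta_t$ be its law. We define increasing times $t_1,\dots,t_I$ with $H(\eta_{t_i})\le a_i^2$. The squared diameter of $K$ is at most $6a_1^2$, so Equation \ref{eq:reg} allows $t_1=6$. Suppose that $t_i$ has been defined. Since $C_P(\eta_{t_i})\le t_i$, the covariance of $\eta_{t_i}$ has trace at most $rt_i$. Therefore
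\[
W^2(\eta_{t_i},\nu)\le2\left((1+2a_ib_i)^2+rt_i\right)+2\le6+16a_i^2b_i^2+2rt_i.
\]
As $a_{i+1}^2=a_i^2/4$, Equation \ref{eq:reg} lets us take
\[
t_{i+1}=t_i+64b_i^2+(24+8rt_i)/a_i^2.
\]
Summing over $i<I$ and using $r\le k$, we find
\[
t_I\le6+576r+\frac{24+8rt_I}{75k}\le7+576r+\frac{t_I}9.
\]
Hence $t_I\le660r$.

At time $t_I$, Equation \ref{eq:mean} with $h=A$ gives $\int|y|\,d\eta_{t_I}\le5$. Thus $W_1(\eta_{t_I},\nu)\le6$, and Equation \ref{eq:tv} yields $\tmix(\nu)\le660r+144$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
\emph{Part 1.} Let $k$ be the largest integer with $k+10^4k^24^k\le n$. For large $n$ we have $k\ge c\log n$. Take $A=100k$ and $m=n-k$, so that $m\ge4a_1^2$. Lemmas \ref{lem:slow} and \ref{lem:fast} show that $K\subset\R^n$ satisfies
\[
\tmix(\sigma_K)\ge\frac{k}{40000\,r}\,T_r\qquad\text{for }1\le r\le k.
\]

\emph{Part 2.} Center $\sigma$, and let $\nu$ be any one-dimensional marginal. Equations \ref{eq:speed} and \ref{eq:mixed} at time $T_1$ give
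\[
W^2(\eta,\nu)\le2T_1H(\eta)+16T_1.
\]
Take $\eta$ to be $\nu$ conditioned on $\{y\ge v\}$ or on $\{y\le-v\}$, when that event has positive mass. Its mean is at distance at least $v$ from the mean of $\nu$, so
\begin{equation}\label{eq:subgaussian}
\nu(|y|\ge v)\le2e^8\exp\left(-v^2/(2T_1)\right)\qquad\text{for all }v>0.
\end{equation}
Integrating this tail shows that Theorem \ref{thm:lsi} applies to $\sigma$ with $a^2=CT_1$. The log-Sobolev inequality gives exponential decay of entropy. Together with Equation \ref{eq:reg}, this yields
\[
H(\delta_xP_{T_1+t})\le e^{-ct/T_1}\,d^2/T_1.
\]
Pinsker's inequality now gives $\tmix(\sigma)\le CT_1\log(2+d^2/T_1)$.

Finally, take $\nu$ in the direction of a diameter. One endpoint of that diameter projects to a point at distance at least $d/2$ from the origin. Shrinking $\Omega$ towards this endpoint by the factor $1/4$ shows that $\nu(|y|\ge d/4)\ge4^{-n}$. Equation \ref{eq:subgaussian} then gives $d^2\le CnT_1$, which proves the last inequality.
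\end{proof}

\section{Conclusions}

On the time scale $d^2$ of Loper's theorem, every convex set is close to a finite-dimensional model. A number of principal axes depending only on $t/d^2$ and on the desired accuracy reproduces $D_\sigma(t)$. For a mixing time $t$ much smaller than $d^2$, about $(d^2/t)^{2+\varepsilon}$ axes give $t$ up to a factor depending on $\varepsilon$, and the power $2$ cannot be lowered. We have not settled the endpoint $\alpha=1/2$ of Theorem \ref{thm:A}, and we do not expect the exponent $1/12$ in its first part to be optimal.

A subspace chosen with full knowledge of $\Omega$ may do better than one chosen from the covariance. The polytopes of Theorem \ref{thm:C} have $\log(d^2/\tmix)\le Ck$, so even then one needs dimension of order at least $\log(d^2/\tmix)$ to come within a constant factor. Is that many always enough? More precisely, is $\tmix(\sigma)\le C(1+r^{-1}\log n)\,T_r$ for every convex set and every $r$?

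Our lower bounds concern linear marginals. The one-dimensional process in \cite{loper} instead controls the distance between two coupled particles. It would be interesting to know whether a few nonlinear statistics of a coupled pair can determine the mixing time up to a constant factor.

\end{document}
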